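# Curvilinear Path Trust Region Methods with Nonmonotonic Back Tracking: Convergence Rates for Smooth Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give rates for the global convergence theorems of Zhu's nonmonotonic trust region method, along both the optimal path and the modified gradient path. Let $f\in C^r(\mathbb R^n)$, $n,r\ge2$, have a bounded initial level set. If the model matrices are bounded and the trial steps are at most proportional to the gradients, a gradient of norm at most $\epsilon$ is reached in $O(\epsilon^{-1-\theta})$ iterations, where $\theta=\min\{1,(n-1)/(r-1)\}$. Under these assumptions the exponent is best possible for every $n$ and $r$. With exact Hessians, $r>n$ and two safeguards, the bound is $O(\epsilon^{-1/2-3n/(2r)})$, and no assumption on the steps is needed. For $C^\infty$ functions the two exponents are arbitrarily close to $1$ and $1/2$. Neither convexity nor a Łojasiewicz inequality is assumed. The constants depend on the dimension.

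*Key words:* Curvilinear paths, Trust region methods, Nonmonotonic technique, Iteration complexity, Near-critical values.

## 1. Introduction

Trust region methods for the problem $\min_{x\in\mathbb R^n}f(x)$ choose each trial step by reducing a quadratic model in a ball. Bulteau and Vial [2] restricted this search to a curve. Zhu [21] combined their curves with the back tracking of Nocedal and Yuan [13] and the nonmonotonic test of Grippo, Lampariello and Lucidi [9]. For the gradients $g_k$ he proved $\liminf\|g_k\|=0$ when the model matrices are bounded [21, Theorem 4.2]. He proved $g_k\to0$ when, in addition, the trial steps are $O(\|g_k\|)$ and the Dennis–Moré condition holds [21, Theorem 5.1].

Later work has bounded the first index $N(\epsilon)$ at which $\|g_k\|\le\epsilon$. The standard bound is $O(\epsilon^{-2})$; see [5] for nonmonotonic line searches and [14, 15] for recent trust region analyses. The exponent $2$ is sharp even for Newton steps [4]. Cubic regularization [12] and modified trust region methods [6] attain $O(\epsilon^{-3/2})$. For a fixed function, several such bounds improve from $O$ to $o$, with the same exponent [8].

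Faster rates are known under structural assumptions, such as definability [11] or a Łojasiewicz inequality [20]. These assumptions can fail for $C^\infty$ functions. Smaller exponents in fixed dimension are also known for methods that sample grids [1, 16], but such results say nothing about trust region iterates.

The slow examples in [4] travel to infinity, and the lower bounds in [3] use a dimension that grows with $1/\epsilon$. This leaves the case of a smooth function of a fixed number of variables with a bounded level set. For such $f\in C^r(\mathbb R^n)$ we prove the following.

* With bounded matrices and trial steps $O(\|g_k\|)$, Zhu's algorithm satisfies
$$N(\epsilon)=O(\epsilon^{-1-\theta}),\qquad \theta=\min\Big\{1,\frac{n-1}{r-1}\Big\}.\tag{1.1}$$
If the radius is enlarged by a fixed factor, the same bound holds for the total number of iterations with $\|g_k\|>\epsilon$. The Dennis–Moré condition is not used.
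* Under these assumptions the exponent in (1.1) cannot be lowered. Thus the exponent $2$ improves exactly when $r>n$.
* With exact Hessians and $r>n$, a safeguarded form of the algorithm satisfies $N(\epsilon)=O(\epsilon^{-1/2-3n/(2r)})$. This exponent is below $3/2$ when $r>3n/2$. The proof also covers the classical Newton trust region method. The limit $1/2$ cannot be lowered in a bound that is uniform over functions with given derivative and level set bounds.

To our knowledge these rates are new. They rest on the fact that slow iterations occur only at function values in a small set. For (1.1), this is Yomdin's quantitative Sard theorem [18, 19]. Newton steps need a second order variant, which we prove by his method. The example for (1.1) adapts Whitney's construction [17]. We do not treat the local result [21, Theorem 5.2].

Section 2 establishes four inequalities shared by the two paths, and Section 3 states the algorithms. Bounded matrices are analysed in Section 4 and exact Hessians in Section 5. Section 6 contains the lower bounds.

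## 2. Curvilinear Paths

Let $g\ne0$, let $B$ be symmetric, and put $\psi(\delta)=g^T\delta+\frac12\delta^TB\delta$. Norms are Euclidean. Let $\phi_1\le\dots\le\phi_n$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_i$. Write
$$\hat g_i=g^Tu_i,\qquad \phi_i^+=\max\{\phi_i,0\},\qquad B^+=\sum_i\phi_i^+u_iu_i^T.$$
Up to parametrization, both paths of [2, 21] begin with an arc
$$\Gamma(t)=-\sum_{i:\,\hat g_i\ne0}c_i(t)\hat g_iu_i,\qquad 0\le t<\bar t.$$

### 2.1. Optimal path

Here $c_i(t)=t/(1+t\phi_i)$ and $\bar t=1/\max\{0,-\phi_1\}\in(0,\infty]$. This path consists of exact solutions of trust region subproblems.

### 2.2. Modified gradient path

Here $c_i(t)=\int_0^te^{-s\phi_i}ds$ and $\bar t=\infty$. Thus $\Gamma'=-\nabla\psi(\Gamma)$.

### 2.3. Properties of the paths

If the arc is bounded, its end point $\Gamma(\bar t)$ is added. If moreover $\phi_1<0$, then $\hat g_1=0$, and the path continues along the ray $\Gamma(\bar t)+su_1$, $s\ge0$. Along either path the norm increases and $\psi$ decreases [2].

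For a radius $\Delta>0$, the trial step $\delta$ is the last point of the path with $\|\delta\|\le\Delta$. Write $\delta=\Gamma(t)+su_1$, where $0<t\le\bar t$ and $s=0$ off the ray. Set
$$\mu=1/t,\qquad p=-g^T\delta,\qquad P=-\psi(\delta),\qquad w=g+B\delta.$$
If $\|\delta\|<\Delta$, then $\mu=0$ and $w=0$.

**Lemma 2.1.** *For either path, every $v\in\mathbb R^n$ and every positive $b\ge\|B\|$,*
$$0<p\le2P,\qquad \mu\le 2P/\Delta^2,\tag{2.1}$$
$$(g^Tv)^2\le p\,(v^TB^+v+\mu\|v\|^2),\tag{2.2}$$
$$w^TB^+w\le\mu^2p,\tag{2.3}$$
$$p\ge\tfrac13\|g\|\min\{\Delta,\|g\|/b\}.\tag{2.4}$$

*Proof.* We have $p=\sum c_i\hat g_i^2>0$ and $2P=p-\delta^Tw$. On the optimal path $w=-\mu\delta$, so $2P=p+\mu\|\delta\|^2$. On the gradient path,
$$\delta^Tw=-\sum c_ie^{-t\phi_i}\hat g_i^2+\phi_1s^2\le0,$$
and for finite $t$ we have $P=\int_0^t\|\Gamma'\|^2\ge\|\delta\|^2/t$. Since $\mu>0$ implies $\|\delta\|=\Delta$, (2.1) follows.

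Both paths satisfy $c_i\ge1/(\phi_i^++\mu)$. For the gradient path this follows from $1-e^{-x}\ge x/(1+x)$, $x\ge0$, when $\phi_i>0$, and from $c_i\ge t$ otherwise. The Cauchy–Schwarz inequality now gives (2.2).

If $\phi_i>0$, then $w^Tu_i=(1-\phi_ic_i)\hat g_i$ and $0\le1-\phi_ic_i\le\mu/(\phi_i+\mu)$. Hence $\phi_i(w^Tu_i)^2\le\mu^2c_i\hat g_i^2$, and summation gives (2.3).

If $\mu\le2b$, then (2.2) with $v=g$ gives $p\ge\|g\|^2/(3b)$. If $\mu>2b$, then $s=0$ and $2t/3\le c_i\le2t$. In that case $\Delta=\|\delta\|\le2t\|g\|$, so $p\ge\frac23t\|g\|^2\ge\frac13\|g\|\Delta$. ∎

## 3. Algorithm

The following method, called **Algorithm I**, is that of [21]. As in the analysis there, the stopping tolerances are omitted.

**Initialization step**

Fix $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, an integer $M\ge0$, radii $0<\Delta_0\le\Delta_{\max}$ and a point $x_0$.

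**Main step** ($k=0,1,\dots$)

1. Compute $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Stop if $g_k=0$.
2. Choose a symmetric $B_k$ and either path. Let $\delta_k,\psi_k,\mu_k,p_k,P_k$ be the quantities of Section 2 for $(g_k,B_k,\Delta_k)$.
3. Put $F_k=\max\{f_{k-j}:0\le j\le\min(k,M)\}$. Let $\lambda_k$ be the first of $1,\omega,\omega^2,\dots$ with
$$f(x_k+\lambda_k\delta_k)\le F_k-\beta\lambda_kp_k.\tag{3.1}$$
4. Put $x_{k+1}=x_k+\lambda_k\delta_k$ and $\hat\rho_k=(F_k-f_{k+1})/(-\psi_k(\lambda_k\delta_k))$. Choose
$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\hat\rho_k\le\eta_1,\\ (\gamma_2\Delta_k,\Delta_k],&\eta_1<\hat\rho_k<\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\hat\rho_k\ge\eta_2.\end{cases}$$

We speak of *full expansion* if the right end point is always chosen in the last case. **Algorithm II** is Algorithm I with two safeguards.

* *Bounded ascent.* For a fixed $\kappa>0$, step 3 also requires
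$$f(x_k+\lambda_k\delta_k)\le f_k+\kappa\lambda_kp_k.\tag{3.2}$$
* *Radius control.* If $\lambda_k<1$, then $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$. Otherwise the radius is updated as in step 4, with full expansion.

**Remark 1.** Condition (3.2) is automatic when $M=0$. Reducing the radius after back tracking is an idea of [13].

**Remark 2.** Back tracking terminates because $p_k>0$. By (2.1), $-\psi_k(\lambda\delta_k)\ge\lambda p_k/2$ for $0<\lambda\le1$, so $\hat\rho_k$ is defined. The sequence $F_k$ is nonincreasing, and $\gamma_1\Delta_k\le\Delta_{k+1}\le\gamma_3\Delta_k$.

**Remark 3.** Call iteration $k$ *successful* if $\lambda_k=1$ and $\hat\rho_k>\eta_1$. Put $\bar\eta=\max\{2\beta,\eta_2\}<1$. By (2.1), in both algorithms
$$f_k-f(x_k+\delta_k)\ge\bar\eta P_k\quad\Longrightarrow\quad\lambda_k=1\ \text{ and }\ \hat\rho_k\ge\eta_2.\tag{3.3}$$

**Remark 4.** A run that stops is extended by constant iterates with $p_k=0$. Inequalities (3.1) and (3.2) hold for the added indices.

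## 4. Convergence Analysis

Assumption A0 is in force throughout Sections 4 and 5. The other two assumptions come from [21] and are invoked where needed.

**Assumption A0.** $f\in C^r(\mathbb R^n)$ for integers $n,r\ge2$, and $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption A1.** $\|B_k\|\le b$ for all $k$.

**Assumption A2.** $\|\delta_k\|\le\tau\|g_k\|$ for all $k$.

All iterates lie in $\mathcal L$. Let $\Omega$ be a closed ball containing every point within $\Delta_{\max}$ of $\mathcal L$. Let $K$ bound the absolute values of $f$ and its partial derivatives up to order $r$ on $\Omega$. Then $L=nK$ is a Lipschitz constant of $\nabla f$ on $\Omega$.

In Sections 4 and 5, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,r,K$, the radius of $\Omega$, the parameters of the algorithm, and $b,\tau$ when these are assumed. They may be exponentially large in $n$ and $M$. We take $0<\epsilon\le\frac12$, put $N(\epsilon)=\inf\{k:\|g_k\|\le\epsilon\}$, and define $\theta$ by (1.1).

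**Lemma 4.1.** *Under A1, both algorithms satisfy $\Delta_k\ge c\epsilon$ for $k\le N(\epsilon)$. With full expansion, $\Delta_k\ge c\|g_k\|$ for all $k$.*

*Proof.* We have $|f_k-f(x_k+\delta_k)-P_k|\le\frac12(L+b)\Delta_k^2$. By (2.1), (2.4) and (3.3), there is $c_*>0$ such that $\Delta_k\le c_*\|g_k\|$ implies $\lambda_k=1$ and $\hat\rho_k\ge\eta_2$. Induction gives $\Delta_k\ge\min\{\Delta_0,\gamma_1c_*\epsilon\}$ for $k\le N(\epsilon)$.

For the second claim put $z_k=\|g_k\|/\Delta_k$, and note that $\|g_{k+1}\|\le\|g_k\|+L\Delta_k$. If $z_k<1/c_*$, then $z_{k+1}\le(1/c_*+L)/\gamma_1$. Otherwise full expansion gives
$$z_{k+1}\le\max\{(z_k+L)/\gamma_3,\ C/\Delta_{\max}\}.$$
Since $\gamma_3>1$, it follows that $z_k\le C$. ∎

The next lemma limits the time that the method can spend in a short range of function values. Define
$$D_k=F_k-\min_{0\le i\le3}f_{k+i}.$$

**Lemma 4.2.** *Suppose that (3.1) and (3.2) hold for all $k$. Let $I$ be a closed interval of length $\ell$, and let $q>0$. The number of indices with $f_k\in I$ and $D_k\ge q$ is at most*
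$$C\big(1+\ell/q+\max\{0,\log(1/q)\}\big).$$

*Proof.* Fix $k$, and put $E_j=F_k-f_j\ge0$ for $j\ge k$. By (3.1) and (3.2),
$$E_{j+1}\ge\beta\lambda_jp_j,\qquad E_{j+1}\ge E_j-\kappa\lambda_jp_j.$$
Hence $E_{j+1}\ge\frac{\beta}{\beta+\kappa}E_j$. Since $F_{k+M+3}$ is the largest of $f_{k+3},\dots,f_{k+M+3}$, we get
$$F_{k+M+3}\le F_k-c_0D_k,\qquad c_0=\Big(\frac\beta{\beta+\kappa}\Big)^{M+3}.$$

It suffices to count the indices in one residue class modulo $M+3$. Let $y=\max I$. Two successive such indices $k<k'$ satisfy
$$F_{k'}\le F_k-c_0\max\{q,F_k-y\}.$$
Initially $F_k-y\le2K$. While this difference exceeds $q$, it decreases geometrically, which accounts for the logarithm. The remaining indices have $F_k\in[y-\ell,y+q]$, so there are at most $1+(\ell+q)/(c_0q)$ of them. ∎

We use the following standard fact; see [19, Chapter 4] and also [7].

**Fact.** *Consider a semialgebraic family of compact subsets of a fixed ball, that is, the fibres of one semialgebraic set. There is a constant $C$ such that every member has at most $C$ connected components, and any two points of a component are joined within it by a curve of length at most $C$.*

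For $G,\zeta>0$ and $a\ge0$, let $Z(G,\zeta,a)$ be the set of $x\in\mathcal L$ such that
$$\|\nabla f(x)\|\le G,\qquad|\nabla f(x)^Tv|\le\zeta\|v\|+a\|\nabla^2f(x)v\|\quad\text{for all }v.$$
The case $a=0$ of the next lemma is due to Yomdin [18]. The case $a>0$ is needed in Section 5.

**Lemma 4.3.** *If $0<R\le1$ and $0\le a\le R$, then $f(Z(G,\zeta,a))$ is covered by at most $CR^{-n}$ intervals of length $C(\zeta R+aG+R^r)$.*

*Proof.* Cover $\mathcal L$ by $CR^{-n}$ closed balls of radius $R$ with centres in $\mathcal L$. Let $U$ be one of them, with centre $z$, and let $T$ be the Taylor polynomial of $f$ at $z$ of degree $r-1$. On $U\cap\mathcal L$, the derivatives of $f-T$ of order $j=0,1,2$ are bounded by $CR^{r-j}$.

Put $G'=G+CR^{r-1}$ and $\zeta'=\zeta+CR^{r-1}$. Since $a\le R$, the set $U\cap Z(G,\zeta,a)$ is contained in
$$A=\{x\in U:\ \|\nabla T(x)\|\le G',\ \ |\nabla T(x)^Tv|\le\zeta'\|v\|+a\|\nabla^2T(x)v\|\ \ \forall v\}.$$
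Lift this set to
$$\hat A=\{((x-z)/R,\ \nabla T(x)/G'):x\in A\}.$$
It is a compact subset of the ball of radius $\sqrt2$ in $\mathbb R^{2n}$. By the Tarski–Seidenberg theorem, these lifts belong to a semialgebraic family that depends only on $n$ and $r$. Its parameters are $z,R,G',\zeta',a$ and the coefficients of $T$.

By the Fact, $A$ splits into at most $C$ parts, and two points of one part are joined by a curve $x(s)$ in $A$ with
$$\int\|x'\|\,ds\le CR,\qquad\int\|\nabla^2T(x)x'\|\,ds\le CG'.$$
Taking $v=x'$ in the definition of $A$ shows that $T$ varies along this curve by at most $C(\zeta'R+aG')$. This is at most $C(\zeta R+aG+R^r)$. Finally, $|f-T|\le CR^r$ on $U\cap\mathcal L$. ∎

**Lemma 4.4.** *Suppose that (3.1) and (3.2) hold for all $k$, and fix $c'>0$. The number of indices with*
$$\|g_k\|>\epsilon,\qquad D_k\ge c'\epsilon\|g_k\|\tag{4.1}$$
*is at most $C\epsilon^{-1-\theta}$, where $C$ also depends on $c'$.*

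*Proof.* Lemma 4.2 with $I=[-K,K]$ and $q=c'\epsilon^2$ gives the bound $C\epsilon^{-2}$. This settles the case $r\le n$.

Let $r>n$, so that $r\ge3$. Group the indices by $G/2<\|g_k\|\le G$, where $G=2^i\epsilon\le C$ and $i\ge1$. For one group take $R=\min\{1,G^{1/(r-1)}\}\ge\sqrt\epsilon$.

The iterates of the group lie in $Z(G,G,0)$. By Lemma 4.3, their values lie in $CR^{-n}$ intervals of length $CGR$. Lemma 4.2 with $q=c'\epsilon G/2$ bounds the size of the group by
$$CR^{-n}\big(R/\epsilon+\log(1/\epsilon)\big)\le CR^{1-n}/\epsilon\le C\epsilon^{-1}G^{-\theta}.$$
Summing the geometric series over $i$ completes the proof. ∎

We can now prove the first main result.

**Theorem 4.5.** *Assume A0 and A1.*

1. *Under A2, Algorithm I satisfies $N(\epsilon)\le C\epsilon^{-1-\theta}$.*
2. *Under A2 and with full expansion, Algorithm I satisfies*
$$\#\{k:\|g_k\|>\epsilon\}\le C\epsilon^{-1-\theta}.$$
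*Consequently $\sum_k\|g_k\|^\alpha<\infty$ for every $\alpha>1+\theta$, and for every $\alpha>1$ if $f\in C^\infty$.*
3. *Algorithm II satisfies $N(\epsilon)\le C\epsilon^{-1-\theta}$ without A2.*

*Proof.* Under A2, (2.4) gives $p_k\ge c\|\delta_k\|^2$. We also have
$$f(x_k+\lambda\delta_k)\le f_k-\lambda p_k+\tfrac12L\lambda^2\|\delta_k\|^2,\qquad0\le\lambda\le1.$$
It follows that $\lambda_k\ge c$, and that (3.2) holds with some $\kappa\le C$. Therefore
$$D_k\ge\beta\lambda_kp_k\ge c\|g_k\|\min\{\Delta_k,\|g_k\|\}.$$
By Lemma 4.1, (4.1) holds for every $k<N(\epsilon)$. With full expansion it holds whenever $\|g_k\|>\epsilon$. Lemma 4.4 gives the bounds in parts 1 and 2. Summability follows by grouping the gradient norms dyadically.

In Algorithm II, a successful iteration has $D_k\ge\eta_1P_k$. If $k<N(\epsilon)$, it therefore satisfies (4.1), by (2.1), (2.4) and Lemma 4.1. Suppose that the first $k\le N(\epsilon)$ iterations comprise $S$ successful and $V$ unsuccessful ones. Then $S\le C\epsilon^{-1-\theta}$ and
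$$c\epsilon\le\Delta_k\le\Delta_0\gamma_3^S\gamma_2^V.$$
Hence $V\le C(S+\log(1/\epsilon))$, which proves part 3. ∎

## 5. Further Convergence Properties

In this section we consider Algorithm II with $B_k=H_k:=\nabla^2f(x_k)$, and we assume $r>n$. Then A1 holds and the Hessian is Lipschitz on $\Omega$. In particular,
$$|f_k-f(x_k+\delta_k)-P_k|\le C\Delta_k^3.$$
By (3.3), there is a constant $W$ such that
$$P_k>W\Delta_k^3\quad\Longrightarrow\quad k\text{ is successful and }\Delta_{k+1}=\min\{\gamma_3\Delta_k,\Delta_{\max}\}.\tag{5.1}$$
Call $k$ *tight* if $P_k\le W\Delta_k^3$. Every unsuccessful iteration is tight.

On the gradient path, negative curvature can leave a large model gradient after a small predicted reduction. We therefore use two consecutive iterations to bound the new gradient.

**Lemma 5.1.** *If $\lambda_k=1$ and $g_{k+1}\ne0$, then*
$$\|g_{k+1}\|\le C\,(P_k+P_{k+1}+\Delta_k^3)/\Delta_k.$$

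*Proof.* Put $\Delta=\Delta_k$, $S=(P_k+P_{k+1}+\Delta^3)/\Delta$ and $w=g_k+H_k\delta_k$. Then $\|g_{k+1}-w\|\le C\Delta^2\le CS$, so it suffices to show that $\|w\|\le CS$. We may assume $\|w\|>2\|g_{k+1}-w\|$, which gives $g_{k+1}^Tw\ge\frac12\|w\|^2$.

By (2.1), $p_k,p_{k+1}\le2S\Delta$ and $\mu_k,\mu_{k+1}\le CS/\Delta$. The map $B\mapsto B^+$ is the projection onto the positive semidefinite cone, so it is nonexpansive in the Frobenius norm. Hence
$$\|H_{k+1}^+-H_k^+\|\le C\Delta\le CS/\Delta.$$
Apply (2.2) at iteration $k+1$ with $v=w$, and then (2.3) at iteration $k$. This gives
$$\tfrac14\|w\|^4\le p_{k+1}\Big(\mu_k^2p_k+\frac{CS}\Delta\|w\|^2\Big)\le C(S^4+S^2\|w\|^2).$$
Thus $\|w\|\le CS$. ∎

**Lemma 5.2.** *There are constants $\bar c,C>0$ such that every block of at least $C\log(1/\epsilon)$ consecutive indices below $N(\epsilon)$ contains an index $k$ with*
$$D_k\ge\bar c\,P_k\max\{1,\sqrt\epsilon/\Delta_k\}.\tag{5.2}$$

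*Proof.* Let $\sigma\in(0,1)$ be a small constant, fixed below, with $\gamma_3\sigma\le\Delta_{\max}$. A successful iteration with $\Delta_k\ge\sigma\sqrt\epsilon$ satisfies (5.2) with $\bar c=\eta_1\sigma$. Suppose that the block contains no such iteration.

By Lemma 4.1, all radii in the block lie in $[c\epsilon,\Delta_{\max}]$. Each iteration of the block that is not tight multiplies the radius by $\gamma_3$. Each unsuccessful one multiplies it by at most $\gamma_2$. A consecutive string of either kind thus has length $O(\log(1/\epsilon))$.

Take the first tight index of the block, and let $i$ be the first successful index at or after it. If the block is long enough, it contains $i$ and $i+1$. By construction, it also contains a tight index $k\in\{i-1,i\}$.

Since $\Delta_i<\sigma\sqrt\epsilon$, Lemma 5.1 gives
$$\epsilon<C(P_i+P_{i+1})/\Delta_i+C\sigma^2\epsilon.$$
For small $\sigma$, some $j\in\{i,i+1\}$ therefore has $P_j\ge c\epsilon\Delta_i$, with $c$ independent of $\sigma$. Decreasing $\sigma$ if necessary, we get $P_j>W\gamma_3^3\Delta_i^3\ge W\Delta_j^3$. So $j$ is successful by (5.1). As $k\le j\le k+2$,
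$$D_k\ge F_j-f_{j+1}\ge\eta_1P_j\ge c\epsilon\Delta_k.$$
On the other hand, $k$ is tight and $\Delta_k\le\sqrt\epsilon/\gamma_1$. Hence
$$P_k\max\{1,\sqrt\epsilon/\Delta_k\}\le W\max\{\Delta_k^3,\sqrt\epsilon\,\Delta_k^2\}\le C\epsilon\Delta_k.$$
The last two displays give (5.2). ∎

**Theorem 5.3.** *Assume A0 with $r>n$. Along either path, Algorithm II with $B_k=\nabla^2f(x_k)$ satisfies*
$$N(\epsilon)\le C\epsilon^{-\frac12-\frac{3n}{2r}}.$$
*In particular, if $f\in C^\infty$, then $N(\epsilon)=O(\epsilon^{-\alpha})$ for every $\alpha>\frac12$.*

*Proof.* We count the indices $k<N(\epsilon)$ that satisfy (5.2). Note that $v^TH_k^+v\le\|v\|\,\|H_kv\|$. For these indices, (2.1), (2.2) and (5.2) give
$$(g_k^Tv)^2\le C\big(D_k\|v\|\,\|H_kv\|+D_k^2\|v\|^2/\epsilon\big)\quad\text{for all }v.\tag{5.3}$$
Taking $v=g_k$ yields $\|g_k\|^2\le C(D_k+D_k^2/\epsilon)$. Therefore
$$D_k\ge c\min\{\|g_k\|^2,\sqrt\epsilon\|g_k\|\}\ge c\epsilon\|g_k\|.$$

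Group the indices by $G/2<\|g_k\|\le G$ and $q\le D_k<2q$, where $G$ and $q$ are integer powers of $2$. A nonempty group has
$$\epsilon\le G\le C,\qquad c\epsilon G\le q\le2K.\tag{5.4}$$
So there are $O(\log^2(1/\epsilon))$ groups. Put
$$R=\epsilon^{3/(2r-1)},\qquad a=\sqrt{R\epsilon}\le\min\{R,\sqrt\epsilon\}.$$
Within one group, (5.3) and the arithmetic–geometric mean inequality give
$$|g_k^Tv|\le a\|H_kv\|+C(q/a)\|v\|.$$
The iterates of the group thus lie in $Z(G,Cq/a,a)$. By Lemma 4.3, their values lie in $CR^{-n}$ intervals of a length $\ell$ that satisfies, by (5.4),
$$\frac\ell q\le C\Big(\frac Ra+\frac{aG}q+\frac{R^r}q\Big)\le C\Big(\sqrt{R/\epsilon}+\frac{R^r}{\epsilon^2}\Big)\le C\sqrt{R/\epsilon}.$$
Since $R/\epsilon\ge\epsilon^{-2/5}$, this bound also dominates the logarithm in Lemma 4.2. Each group therefore has at most $CR^{-n}\sqrt{R/\epsilon}$ members. Lemma 5.2 now gives
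$$N(\epsilon)\le C\,\epsilon^{-\frac12-\frac32\cdot\frac{2n-1}{2r-1}}\log^3(1/\epsilon).$$
Finally, $r>n$ implies $(2n-1)/(2r-1)<n/r$, which absorbs the logarithms. ∎

**Remark 5.** The theorem also holds for the classical Newton trust region method with full expansion. That method has $M=0$, solves the subproblem exactly, and keeps $x_{k+1}=x_k$ when the ratio of actual to predicted reduction is at most $\eta_1$. The proof of Lemma 4.2 then holds with $c_0=1$ by monotonicity. Elsewhere, unsuccessful iterations enter only through tightness and the reduction of the radius.

## 6. Examples of Slow Convergence

Fix a nonnegative $\chi\in C^\infty(\mathbb R^n)$ that vanishes for $\|x\|\le3$ and equals $\|x\|^2$ for $\|x\|\ge4$. Coordinates of $x$ are written $x^{(i)}$. A step $\delta$ with $p=-g^T\delta>0$ can be prescribed by taking
$$B=\frac{gg^T}p+I-\frac{\delta\delta^T}{\|\delta\|^2}.\tag{6.1}$$
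This matrix is positive definite and satisfies $B\delta=-g$. If $\|\delta\|\le\Delta$, both paths return $\delta$, and $P=p/2$.

**Theorem 6.1.** *Let $n,r\ge2$ and $\alpha<1+\theta$, and fix the parameters of either algorithm. There are a function $f$, a point $x_0$ and positive definite matrices $B_k$ such that A0, A1 and A2 hold and $N(\epsilon)\ge\epsilon^{-\alpha}$ for all sufficiently small $\epsilon$.*

*Proof.* Choose $1<s<\min\{n,r\}$, a real number $r'>r$ and an integer $J\ge1$ such that
$$\alpha':=1+\frac{sJ/(J+1)-1}{r'-1}>\max\{\alpha,1\}.$$
Constants in this proof may depend on the construction, but not on $i$, $k$ or $\epsilon$.

*The basic block.* Let $U$ be the closed unit ball and $e$ the first coordinate vector. For small $\ell>0$ put $m=\lceil\ell^{-s}\rceil$ and $a=\ell^{r'}$. Since $s<n$, the interior of $U$ contains $m$ disjoint balls $S_jU$, where $S_jx=z_j+\ell x$. Since $s<r'$, it also contains $m$ disjoint balls $y_je+aU$ with $y_1<\dots<y_m$.

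There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity outside a compact subset of the interior of $U$, such that
$$\Phi(S_jx)=y_je+ax\qquad(x\in U,\ 1\le j\le m).\tag{6.2}$$
To obtain it, shrink the balls $S_jU$, move them one at a time along paths that avoid the others, and rescale them at their destinations. This is possible because $n\ge2$. Each motion extends to a compactly supported smooth isotopy [10, Chapter 8].

Put $\varphi(x)=x^{(1)}-\Phi^{(1)}(x)$ and $\Lambda=\Phi^{-1}([-1,1]e)$. The arc $\Lambda$ runs from $-e$ to $e$. It meets the balls $S_jU$ in order, exactly in their diameters $S_j([-1,1]e)$. The derivative of $\Phi^{(1)}$ with respect to arc length on $\Lambda$ has a positive lower bound.

*The function.* For a word $w=j_1\cdots j_d$ over $\{1,\dots,m\}$, put $|w|=d$ and $S_w=S_{j_1}\circ\dots\circ S_{j_d}$. Let $\mathcal T$ consist of the words formed by $i\ge0$ copies of the letter $m$, followed by a possibly empty word of length at most $Ji$ that does not begin with $m$. Every prefix of a word of $\mathcal T$ is in $\mathcal T$. Define
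$$f(x)=\chi(x)-x^{(1)}+\sum_{w\in\mathcal T}a^{|w|}\varphi(S_w^{-1}x).$$
The terms with $|w|=d$ have disjoint supports, and their sum has $C^r$ norm $O((a/\ell^r)^d)$. Since $a<\ell^r$, we have $f\in C^r$. The level sets of $f$ are bounded.

By (6.2) and induction on $|w|$, for $w\in\mathcal T$ we have
$$f(S_wx)=\text{const}-a^{|w|}\Phi^{(1)}(x)\tag{6.3}$$
at all $x\in U$ outside the interiors of those balls $S_jU$ for which $wj\in\mathcal T$.

*The arc.* Start with $[-1,1]e$. For each $w\in\mathcal T$, in order of length, replace the diameter $S_w([-1,1]e)$ by $S_w\Lambda$. Only finitely many replacements affect the part that precedes the entrance to $S_m^{i+1}U$. Call that part $\Lambda_i$.

The union of the $\Lambda_i$ is a smooth arc that starts at $-e$ and tends to the fixed point of $S_m$. Put $\xi=a/\ell$, and let $T$ be the unit tangent of this arc. By (6.3), on the unreplaced part of $S_w\Lambda$,
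$$c\,\xi^{|w|}\le\|\nabla f\|\le C\xi^{|w|},\qquad-\nabla f^TT\ge2\nu\|\nabla f\|,\tag{6.4}$$
where $\nu\in(0,\frac12]$ is independent of $w$.

*The run.* Let $L$ be a Lipschitz constant of $\nabla f$ on $U$. Choose $\tau>0$ with $L\tau\le\nu/2$ and $\tau\max_U\|\nabla f\|\le\Delta_0$. Put $x_0=-e$, and let $x_{k+1}$ lie at arc length $\tau\|g_k\|$ beyond $x_k$.

Over this length the gradient differs from $g_k$ by at most $\frac\nu2\|g_k\|$. Since the gradient tends to zero at the end of the arc, $x_{k+1}$ exists. By (6.4), the chord $\delta_k=x_{k+1}-x_k$ satisfies
$$\|\delta_k\|\le\tau\|g_k\|,\qquad p_k\ge\nu\tau\|g_k\|^2.$$
The matrices (6.1) thus have norm at most $1+1/(\nu\tau)$, so A1 and A2 hold. Moreover,
$$f_k-f_{k+1}\ge p_k-\tfrac12L\|\delta_k\|^2\ge p_k/2=P_k.$$
By (3.3), every step is accepted and the radius never decreases. The sequence is therefore a run of the algorithm. It passes every point of the arc, because $\|\nabla f\|$ is bounded away from zero on each $\Lambda_i$.

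*The count.* Let $i\ge1$ and $d=(J+1)i$. On $\Lambda_i$ we have $\|\nabla f\|>\epsilon_i:=c\,\xi^d$, for a suitable $c$. The arc $\Lambda_i$ contains $(m-1)m^{Ji-1}$ complete copies $S_w\Lambda$ with $|w|=d$, each of length at least $2\ell^d$. By (6.4), a step that meets such a copy covers arc length at most $C\xi^d$. Hence
$$N(\epsilon_i)\ge c\,m^{Ji}\ell^d\xi^{-d}\ge c\,\epsilon_i^{-\alpha'}.$$
The sequence $\epsilon_i$ is geometric and $N$ is monotone. So $N(\epsilon)\ge c\epsilon^{-\alpha'}\ge\epsilon^{-\alpha}$ for all small $\epsilon$. ∎

The next example concerns exact Hessians. Unlike the function in Theorem 6.1, it depends on $\epsilon$.

**Theorem 6.2.** *Fix $n\ge2$ and the parameters of either algorithm. For all small $\epsilon$ there are a $C^\infty$ function and a starting point for which the run with exact Hessians has $N(\epsilon)\ge\frac12\epsilon^{-1/2}$. The initial level sets lie in a fixed ball, and the derivatives of each order are bounded on every ball uniformly in $\epsilon$. Thus, for every $r$, the exponent in Theorem 5.3 cannot be replaced by a number below $\frac12$ with the same dependence of the constant.*

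*Proof.* Put $d=2\epsilon$ and $s=\sqrt{2d}$, and let
$$f(x)=\tfrac12\Big(x^{(2)}+\tfrac12(x^{(1)})^2\Big)^2-ds\,x^{(1)}+\tfrac12\sum_{i\ge3}(x^{(i)})^2+\chi(x),\qquad x_0=(0,d,0,\dots,0).$$
The uniform bounds follow from this formula. Consider the point $(y,d-y^2/2,0,\dots,0)$ with $0\le y\le1$. In the first two coordinates,
$$g=\begin{pmatrix}d(y-s)\\ d\end{pmatrix},\qquad H=\begin{pmatrix}y^2+d&y\\ y&1\end{pmatrix},\qquad\delta=-H^{-1}g=\begin{pmatrix}s\\-d-ys\end{pmatrix}.$$
The Hessian is positive definite, and $\|\delta\|\le\Delta_0$ for small $\epsilon$. The new point has the same form, with $y+s$ in place of $y$.

The actual reduction is $2d^2$ and the predicted reduction is $\frac32d^2$. By (3.3), the step is accepted and the radius does not decrease. Since $\|g\|\ge d>\epsilon$ at all these points, $N(\epsilon)\ge1/s=\frac12\epsilon^{-1/2}$. ∎

**Remark 6.** When $M\ge1$, Assumption A2 cannot be dropped from part 1 of Theorem 4.5. Take $f(x)=\frac12\|x\|^2$ and $R=\Delta_0/2$. Choose consecutive iterates orthogonal to each other, with
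$$\|x_{2j}\|^2=R^2-4j\epsilon^2,\qquad\|x_{2j+1}\|=2\epsilon,$$
as long as $\|x_{2j}\|\ge R/2$. Then $p_k=\|x_k\|^2$, so the matrices (6.1) have norm at most $2$. For small $\epsilon$, each of these steps satisfies $F_k-f_{k+1}\ge\bar\eta P_k$, so Algorithm I accepts it without reducing the radius. Hence $N(\epsilon)\ge c\epsilon^{-2}$, although $f$ is quadratic.
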